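# A short proof of the inter-death time theorem for fractional death processes, with application to parameter estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cahoy and Polito based their estimators for fractional birth and death processes on the theorem that the times between events are independent and Mittag-Leffler distributed. We prove this theorem, for arbitrary rates, by conditioning once and computing one sequence of moments. The proof uses no induction, no transform inversion and no property of the Mittag-Leffler function other than its power series. It also gives the mean and variance of the regression errors. Joint asymptotic normality of the estimators then follows from an exact identity between two straight lines, without the delta method and without assuming Gaussian errors.

## 1 Introduction

Fractional birth and death processes arise when the time derivative in the classical forward equations is replaced by a Caputo derivative of order $\nu\in(0,1]$. The fractional Yule process was studied in this form by Orsingher and Polito (2010), and the fractional linear and sublinear death processes by Orsingher et al. (2010). Cahoy and Polito (2014), hereafter CP, estimated their parameters by regressing the logarithms of the inter-event times. The method rests on CP's Theorem 2.1, which says that the inter-death times of the linear death process are independent Mittag-Leffler variables. Their Theorem 2.2 is the sublinear analogue, and their Theorem 3.1 gives the asymptotic normality of the estimators. Inter-birth times had been treated by Cahoy and Polito (2012).

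CP argued by induction from the state probabilities, taking the needed convolution identity as given. Littin Curinao (2020) computed the Laplace transforms of the individual event times for general birth and death rates. The closest complete argument, and the simplest known to us, is that of Meerschaert et al. (2011, Theorem 2.2) for constant rates. Orsingher et al. (2018, Theorem 3.1) extended it to state-dependent rates, and Facciaroni et al. (2026) considered clocks with dependent increments. That argument locates the event times on the path of a subordinator by a lemma on left limits. It then computes their joint Laplace transform, compares it with a quoted transform of the Mittag-Leffler law, and invokes uniqueness.

We keep from Meerschaert et al. the idea of reading the event times off the subordinator. The transform calculus is replaced by two classical observations, both derived below where they are used. These are the scaling representation of Pillai (1990) and the factorization of the exponential law due to Shanbhag and Sreehari (1977). The formula (2.5) to which they lead goes back to Pollard (1948), and its derivation from moments is also standard. Meerschaert et al. mention this formula and Pillai's representation in their Remarks 2.3 and 2.4. Our contribution is to arrange these ingredients into a short proof that needs no auxiliary results, and to give a direct proof of the limit theorem.

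Table 1 recalls the three models. Here $\lambda,\mu>0$ are the intensities, $n_0$ is the initial size of a death process, and $\theta_i$ is the rate of the $i$th event. We put $q=e^{-\lambda t}$ in the first row and $q=e^{-\mu t}$ in the others.

**Table 1.** Rates and classical state probabilities.

| Process | Rate $\theta_i$ | Probability of $k$ events by time $t$ when $\nu=1$ |
|---|---|---|
| Yule | $\lambda i$, $\ i\ge1$ | $q(1-q)^k$ |
| Linear death | $\mu(n_0-i+1)$, $\ 1\le i\le n_0$ | $\binom{n_0}{k}q^{n_0-k}(1-q)^k$ |
| Sublinear death | $\mu i$, $\ 1\le i\le n_0$ | $q(1-q)^k$ if $k<n_0$, and $(1-q)^{n_0}$ if $k=n_0$ |

The fractional state probabilities are obtained by expanding these polynomials and replacing $q^j$ by $E_{\nu,1}(-j\lambda t^\nu)$ or $E_{\nu,1}(-j\mu t^\nu)$. See Orsingher and Polito (2010) and equations (1.19), (3.31) and (3.36) of Orsingher et al. (2010). The Mittag-Leffler function is the entire function
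$$
E_{\nu,\beta}(x)=\sum_{j=0}^\infty\frac{x^j}{\Gamma(\nu j+\beta)}. \tag{1.1}
$$
We use the state probabilities only to check that our processes are those of CP.

Section 2 proves CP's Theorems 2.1 and 2.2. Section 3 proves their Theorem 3.1 and the resulting confidence intervals. Section 4 compares the proofs with the earlier ones.

## 2 Inter-event times of the fractional birth and death processes

A theorem on inter-event times requires a definition of the sample paths. We use the usual one, in which the classical process runs on an inverse stable clock. Proposition 2.2 shows that this loses no generality.

Let $W_1,W_2,\ldots$ be a finite or infinite sequence of independent exponential variables with rates $\theta_i>0$. Put $V_0=0$ and $V_i=W_1+\dots+W_i$. The classical process has
$$
K(v)=\#\{i\ge1:V_i\le v\}
$$
events by time $v$.

Let $D$ be a standard $\nu$-stable subordinator independent of the $W_i$. Thus $D$ is nondecreasing, starts at $0$, has independent increments, and satisfies
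$$
D(v+u)-D(v)\overset{d}{=}u^{1/\nu}D(1),\qquad \mathbb E\,e^{-wD(1)}=e^{-w^\nu}. \tag{2.1}
$$
For $\nu=1$ this means $D(v)=v$. Letting $w\to\infty$ shows that $D(1)>0$ almost surely, so we may set $\Xi=D(1)^{-\nu}$.

The inverse stable clock is $L(t)=\sup\{v\ge0:D(v)\le t\}$. We take the paths of $D$ to be left-continuous. This does not change $L$. Nor does it change the finite-dimensional laws of $D$, since a Lévy process almost surely does not jump at a given time. The set defining $L(t)$ is then a closed interval, that is,
$$
L(t)\ge v\iff D(v)\le t. \tag{2.2}
$$

The fractional process has $K^\nu(t)=K(L(t))$ events by time $t$. Its population size is $1+K^\nu(t)$ for births and $n_0-K^\nu(t)$ for deaths. Let $T_i$ be the time between its $(i-1)$th and $i$th events, with the $0$th event placed at time $0$.

**Theorem 2.1.** *Let $0<\nu\le1$. For any positive rates $\theta_i$, the times $T_i$ are independent, and*
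$$
\Pr\{T_i\in dt\}/dt=\theta_i\,t^{\nu-1}E_{\nu,\nu}(-\theta_it^\nu),\qquad t>0. \tag{2.3}
$$

*Proof.* By (2.2), $K^\nu(t)\ge i$ exactly when $D(V_i)\le t$. Hence $T_i=D(V_i)-D(V_{i-1})$.

Given all the $W_i$, these are increments of $D$ over consecutive intervals of lengths $W_i$. By (2.1), the variables $\Xi_i=W_i/(T_i)^\nu$ are then independent copies of $\Xi$. This conditional law does not involve the $W_i$, so all the variables $W_1,\Xi_1,W_2,\Xi_2,\ldots$ are independent. Therefore so are the times
$$
T_i=(W_i/\Xi_i)^{1/\nu}. \tag{2.4}
$$

Let $U$ be a unit exponential variable independent of $D$. Then $U^\nu\Xi$ is unit exponential too, because
$$
\Pr\{U^\nu\Xi>x\}=\Pr\{U>x^{1/\nu}D(1)\}=\mathbb E\,e^{-x^{1/\nu}D(1)}=e^{-x}.
$$
Taking $j$th moments gives $\Gamma(1+\nu j)\,\mathbb E\,\Xi^j=j!$. Consequently, for $x\ge0$,
$$
\mathbb E\,e^{-x\Xi}=\sum_{j=0}^\infty\frac{(-x)^j\,\mathbb E\,\Xi^j}{j!}=E_{\nu,1}(-x), \tag{2.5}
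$$
where Fubini's theorem applies because (1.1) converges absolutely. Thus
$$
\Pr\{T_i>t\}=\Pr\{W_i>t^\nu\Xi_i\}=\mathbb E\,e^{-\theta_it^\nu\Xi}=E_{\nu,1}(-\theta_it^\nu),
$$
and termwise differentiation gives (2.3). $\blacksquare$

The time separating the $k$th and $(k+1)$th deaths is $T_{k+1}$, for $0\le k\le n_0-1$. Its rate is $\mu(n_0-k)$ in the linear model and $\mu(k+1)$ in the sublinear model. Distinct rates give distinct laws, since $\Pr\{T_i\le t\}\sim\theta_it^\nu/\Gamma(1+\nu)$ as $t\downarrow0$. We have therefore proved CP's Theorems 2.1 and 2.2.

The next result is not part of that proof. It relates our definition to the description by state probabilities from which CP start. For a model in Table 1, call a right-continuous counting process with unit jumps a *version* if it has the fractional state probabilities of that model.

**Proposition 2.2.**

*(a) The process $K^\nu$ is a version.*

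*(b) In every version, $T_1+\dots+T_i$ is distributed as a sum of independent variables with densities (2.3). If $T_i$ is independent of $T_1+\dots+T_{i-1}$, then $T_i$ has density (2.3).*

*(c) If $\nu<1$ and the model allows at least two events, there is a version in which $T_2$ does not have density (2.3).*

*Proof.* (a) By (2.1) and (2.2), $L(t)\overset d=t^\nu\Xi$. Hence $\mathbb E\,e^{-aL(t)}=E_{\nu,1}(-at^\nu)$ by (2.5). Averaging the classical probabilities over $L(t)$ therefore makes exactly the replacement described after Table 1.

(b) The probability that $T_1+\dots+T_i\le t$ is the probability of at least $i$ events by time $t$. It is the same in every version, so the first claim follows from (a) and Theorem 2.1. For the second, divide the Laplace transforms of two successive sums.

(c) The process $K(t^\nu\Xi)$ is a version, again because $L(t)\overset d=t^\nu\Xi$. (It is the random-rate model in Remark 3 of Orsingher et al. 2010.) Since $1/\nu>1$, its second inter-event time satisfies
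$$
\frac{(W_1+W_2)^{1/\nu}-W_1^{1/\nu}}{\Xi^{1/\nu}}>\Big(\frac{W_2}{\Xi}\Big)^{1/\nu}\quad\text{almost surely}.
$$
The right side has density (2.3) with $i=2$, so the left side does not. $\blacksquare$

Part (b) recovers CP's conclusion under the convolution identity they use. Part (c) shows that some information on the paths is indispensable. Finally, the joint law of the $T_i$ determines the law of the process. So $K^\nu$ is, in law, the only version for which the statement of Theorem 2.1 holds.

## 3 Parameter estimation

### 3.1 Estimation for the fractional Yule process

Let $\theta_i=\lambda i$, and suppose that $T_1,\dots,T_n$ are observed, with $n\ge2$. The variables $U_i=\lambda iW_i$ are unit exponential. With $\gamma$ denoting Euler's constant, (2.4) reads
$$
\ln T_i+\gamma=-\frac{\ln\lambda+\ln i}{\nu}+\varepsilon_i,\qquad \varepsilon_i=\gamma+\frac{\ln U_i-\ln\Xi_i}{\nu}. \tag{3.1}
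$$
The $\varepsilon_i$ are independent and identically distributed.

The logarithm of a unit exponential variable has mean $-\gamma$ and variance $\pi^2/6$. In the proof of Theorem 2.1 we saw that $\nu\ln U+\ln\Xi\overset d=\ln U$, with independent terms on the left. Hence $\ln\Xi$ is square integrable, with mean $-(1-\nu)\gamma$ and variance $(1-\nu^2)\pi^2/6$. It follows that
$$
\mathbb E\,\varepsilon_i=0,\qquad \sigma^2:=\operatorname{Var}\varepsilon_i=\pi^2\Big(\frac1{3\nu^2}-\frac16\Big). \tag{3.2}
$$
These are the moments found by Cahoy et al. (2010). CP model the errors as Gaussian. Their left tail is in fact exponential, and we use only that they are independent and identically distributed with moments (3.2).

#### 3.1.1 Point estimation

Let $\hat a_0+\hat a_1x$ be the least squares line for the points $(\ln i,\ln T_i)$. Its slope is almost surely nonzero, since the $T_i$ have a joint density. CP's estimators are
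$$
\hat\nu=-1/\hat a_1,\qquad \hat\lambda=\exp\{(\hat a_0+\gamma)/\hat a_1\}.
$$
Equivalently, the line fitted to (3.1) is $-(\ln\hat\lambda+x)/\hat\nu$. Write
$$
m=\frac1n\sum_{i=1}^n\ln i,\qquad s=\sum_{i=1}^n(\ln i-m)^2,\qquad \ell=m+\ln\lambda,
$$
$$
\bar\varepsilon=\frac1n\sum_{i=1}^n\varepsilon_i,\qquad b=\frac1s\sum_{i=1}^n(\ln i-m)\varepsilon_i .
$$

Least squares is linear in the data. So the fitted line minus the true line is the line fitted to the errors:
$$
\frac{\ln\lambda+x}{\nu}-\frac{\ln\hat\lambda+x}{\hat\nu}=\bar\varepsilon+b(x-m)\qquad\text{for all }x.
$$
Comparing slopes, and then putting $x=-\ln\lambda$, gives the exact formulas
$$
\hat\nu-\nu=\nu\hat\nu\,b,\qquad \delta:=\ln(\hat\lambda/\lambda)=\hat\nu\,(\ell b-\bar\varepsilon). \tag{3.3}
$$
Evaluating a fitted line at the root of the true line is the device of Fieller (1954).

#### 3.1.2 Interval estimation

CP's covariance matrix factors as
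$$
\mathbf C=\begin{pmatrix}\nu^4/s&\lambda\nu^3\ell/s\\ \lambda\nu^3\ell/s&\lambda^2\nu^2(1/n+\ell^2/s)\end{pmatrix}=\mathbf A\mathbf A^{\mathsf T},
\qquad
\mathbf A=\begin{pmatrix}\nu^2/\sqrt s&0\\ \lambda\nu\ell/\sqrt s&\lambda\nu/\sqrt n\end{pmatrix}.
$$
Put $\Delta=(\hat\nu-\nu,\hat\lambda-\lambda)^{\mathsf T}$. CP write their Theorem 3.1 as $\sqrt n\,\Delta\to N(\mathbf 0,n\sigma^2\mathbf C)$. The right side depends on $n$, and $nC_{22}$ grows like $(\ln n)^2$. The assertion must therefore be read as a normal approximation, which we prove in its full bivariate form.

**Theorem 3.1.** *Let $0<\nu\le1$ and $\lambda>0$. As $n\to\infty$,*
$$
\mathbf A^{-1}\Delta\overset d\longrightarrow N(\mathbf 0,\sigma^2\mathbf I_2).
$$

*Proof.* Let $Z=(\sqrt s\,b,\,-\sqrt n\,\bar\varepsilon)^{\mathsf T}$. Formulas (3.3) say that $(\hat\nu-\nu,\lambda\delta)^{\mathsf T}=(\hat\nu/\nu)\mathbf AZ$. Since $\hat\lambda-\lambda=\lambda(e^\delta-1)$, we get
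$$
\mathbf A^{-1}\Delta=\frac{\hat\nu}{\nu}\,Z+\frac{\sqrt n}{\nu}\begin{pmatrix}0\\ e^\delta-1-\delta\end{pmatrix}. \tag{3.4}
$$

We have $Z=\sum_ic_i\varepsilon_i$, where $c_i=\big((\ln i-m)/\sqrt s,\,-1/\sqrt n\big)^{\mathsf T}$ and $\sum_ic_ic_i^{\mathsf T}=\mathbf I_2$. The ratio $s/n$ is the empirical variance of the numbers $\ln(i/n)$. Riemann sums of monotone integrable functions converge, so
$$
\frac sn\to\int_0^1(\ln u)^2\,du-\Big(\int_0^1\ln u\,du\Big)^2=1.
$$
As $|\ln i-m|\le\ln n$, it follows that $r_n:=\max_i|c_i|\to0$. For each $\eta>0$,
$$
\sum_i\mathbb E\big[|c_i\varepsilon_i|^2;\ |c_i\varepsilon_i|>\eta\big]\le2\,\mathbb E\big[\varepsilon_1^2;\ |\varepsilon_1|>\eta/r_n\big]\to0 .
$$
This is Lindeberg's condition, so $Z\overset d\to N(\mathbf 0,\sigma^2\mathbf I_2)$ (van der Vaart 1998, Proposition 2.27).

In particular, $b$ and $\bar\varepsilon$ are $O_P(n^{-1/2})$. By (3.3), $\nu/\hat\nu=1-\nu b\to1$ in probability, and $\delta=O_P(n^{-1/2}\ln n)$. The last term of (3.4) is therefore $O_P(n^{-1/2}(\ln n)^2)$. Slutsky's lemma completes the proof. $\blacksquare$

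Weak convergence to a nondegenerate normal law is uniform over convex Borel sets (Ranga Rao 1962), and invertible linear maps preserve this class of sets. In CP's normalization, the theorem thus gives
$$
\sup_{B\text{ convex}}\Big|\Pr\{\sqrt n\,\Delta\in B\}-N(\mathbf 0,n\sigma^2\mathbf C)(B)\Big|\to0. \tag{3.5}
$$

**Corollary 3.2.** *Let $\hat\sigma$ be a consistent estimator of $\sigma$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ point of the standard normal law. Each of the intervals*
$$
\hat\nu\pm z_{\alpha/2}\,\hat\sigma\,\frac{\hat\nu^2}{\sqrt s},\qquad
\hat\lambda\pm z_{\alpha/2}\,\hat\sigma\,\hat\nu\hat\lambda\Big(\frac1n+\frac{(m+\ln\hat\lambda)^2}{s}\Big)^{1/2}
$$
*has coverage probability tending to $1-\alpha$.*

*Proof.* Applying (3.5) to half-planes shows that $(\hat\nu-\nu)/(\sigma\sqrt{C_{11}})$ and $(\hat\lambda-\lambda)/(\sigma\sqrt{C_{22}})$ are asymptotically standard normal. The estimators $\hat\nu,\hat\lambda,\hat\sigma$ are consistent, and $m\to\infty$. Substituting them therefore multiplies each denominator by a factor tending to $1$ in probability. $\blacksquare$

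One consistent choice of $\hat\sigma^2$ is (3.2) evaluated at $\hat\nu$. Another is the residual mean square, which equals $(\sum_i\varepsilon_i^2-|Z|^2)/(n-2)$.

### 3.2 Estimation for the two fractional death processes

The rates of the sublinear death process are $\mu,2\mu,\dots,n_0\mu$. The linear death process has the same rates in reverse order. By Theorem 2.1, either sample, ordered by rate, has the law of the first $n_0$ inter-birth times of a fractional Yule process with intensity $\mu$. Reordering the points does not change a least squares line. Hence Theorem 3.1 and Corollary 3.2 hold for both death processes as $n_0\to\infty$, with $(\mu,n_0)$ in place of $(\lambda,n)$.

## 4 Concluding remarks

Compared with the proof of Meerschaert et al. (2011), the proof of Theorem 2.1 dispenses with three steps.

- The lemma on left limits gives way to (2.2), which is immediate for left-continuous paths.
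- The joint Laplace transform and its uniqueness theorem are not needed, because independence is visible in (2.4).
- The transform of the Mittag-Leffler function is not imported. Even the fact that (2.3) is a probability density comes out of the proof.

The one distributional identity we compute, $U^\nu\Xi\overset d=U$, also gives the logarithmic moments (3.2), which CP take from a separate calculation.

For the limit theorem, CP apply the delta method to $\sqrt n(\hat a_0-a_0,\hat a_1-a_1)$, where $a_0$ and $a_1$ are the true coefficients. With a logarithmic regressor this vector is not tight, and rescaling its coordinates separately gives a one-dimensional limit (Phillips 2007). A complete proof along those lines needs an additional estimate in the degenerate direction. Identity (3.4) replaces both that estimate and the Jacobian computation, leaving only the scalar remainder $e^\delta-1-\delta$.
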